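\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\operatorname{int}}

\title{Two Hidden Variables Suffice for a Coordinate of a Smooth
Stationary Diffusion with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a real stationary process with $k\ge0$ derivatives. Suppose that
\[
Z=(Y^{(0)},Y^{(1)},\ldots,Y^{(k)})
\]
becomes a stationary diffusion when finitely many hidden variables are
adjoined, with smooth drift of unrestricted growth and with independent
additive noises in $Y^{(k)}$ and in each hidden variable. We prove that two
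hidden variables are then enough to reproduce the law of $Y$ exactly. For
Gaussian $Y$ we give a necessary and a sufficient spectral condition, which
differ in one positivity requirement. The spectrum need not be rational: the
Gaussian processes with covariances $(1-|t|)_+^3$ and $(1+|t|)^{-a}$, $a>1$,
are coordinates of such diffusions in $\reals^3$.
\end{abstract}

\section{Introduction}

Brown, Ernst, Shepp and Wolpert \cite{BESW} describe the class $\CC_k$ of zero
mean stationary Gaussian processes $Y$ for which $Z$ is Markov. Degenerate
cases aside, these are the solutions of $P(D)Y=\dot W$, $D=d/dt$, where $P$ is a
real polynomial of degree $k+1$ which is \emph{stable}: its zeros lie in the
open left half plane. With the convention
\[
r(t)=\EE[Y(0)Y(t)]=\frac1{2\pi}\int_{\reals}e^{it\lambda}f(\lambda)\,d\lambda ,
\]
the spectral density is $f=|P(i\lambda)|^{-2}$. We ask what happens if $Z$ is
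only required to be part of a diffusion.

Let $\DD_{k,m}$ be the class of real processes $Y$, Gaussian or not, which have
the law of the first coordinate of a stationary solution $X=(Z,U)$, in
$\reals^{k+1}\times\reals^m$, of an It\^o equation
\begin{equation}\label{ito}
\begin{aligned}
dY^{(i)}&=Y^{(i+1)}dt,\qquad 0\le i<k,\\
dY^{(k)}&=\beta(X)\,dt+b\,dW_0,\\
dU&=\gamma(X)\,dt+dW.
\end{aligned}
\end{equation}
Here $b>0$ is a constant, $(W_0,W)$ is a standard Brownian motion in
$\reals^{1+m}$, and $\beta,\gamma$ are $C^\infty$, with no condition on their
growth. We have three results.\\

\noindent
(i) \textbf{Theorem 1.} \emph{For all $k\ge0$ and $m\ge2$,
$\DD_{k,m}=\DD_{k,2}$.}\\

\noindent
Thus any one coordinate of a stationary diffusion $dX=B(X)dt+dW$ in $\reals^n$,
with $B$ smooth, has the same law, as a process on the whole line, as a
coordinate of such a diffusion in $\reals^3$. We write $\DD_k=\DD_{k,2}$.

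Say that a bounded continuous function has \emph{type} $T$ if its Fourier
transform is supported in $[-T,T]$.\\

\noindent
(ii) \textbf{Theorem 2.} \emph{Let $Y$ be a zero mean stationary Gaussian
process. If $Y\in\DD_k$, then $Y$ has a spectral density of the form
\begin{equation}\label{spec}
f(\lambda)=\frac1{|P(i\lambda)|^2\,(1-\psi(\lambda))},\qquad
0\le\psi<1,\qquad \psi=\sum_{n\ge1}\psi_n ,
\end{equation}
where $P$ is stable of degree $k+1$, each $\psi_n$ is real, even and of type
$n$, and $\sum n\|\psi_n\|_1<\infty$. Conversely, if $f$ has this form with
every $\psi_n\ge0$, then $Y\in\DD_k$.}\\

\noindent
The class $\CC_k$ is the case $\psi=0$. The necessary condition asks that the
sum be nonnegative, and the sufficient one that each term be. We do not close
this gap, but for several standard families it does not matter.\\

\noindent
(iii) \textbf{Corollary.} \emph{Let $Y$ be a zero mean stationary Gaussian
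process.}

(a) \emph{Suppose that $f$ is positive and continuous, and that for some
$b,\eps>0$ the function
$G(\lambda)=(1+\lambda^2)^{-k}/f(\lambda)-\lambda^2/b^2$ is bounded and satisfies
\[
\sup_x\int_x^{x+1}|G(\lambda+t)-2G(\lambda)+G(\lambda-t)|\,d\lambda
=O(t^{1+\eps}),\qquad t\downarrow0 .
\]
Then $Y\in\DD_k$. This covers every rational $f\sim b^2\lambda^{-2k-2}$ without
real zeros, whatever its degree.}

(b) \emph{If $r(t)=\int e^{-s|t|}\mu(ds)$, with $\mu\ne0$ a finite positive
measure on $(0,\infty)$, then $Y\in\DD_0$ if and only if
$\int(s^{-1}+s^3)\,\mu(ds)<\infty$. For $r(t)=(1+|t|)^{-a}$ this means $a>1$.}

(c) \emph{If $r(t)=(1-|t|)_+^p$, $p\ge1$, then $Y\in\DD_0$ if and only if
$p\ge3$.}\\

Finding a Markov process with a given output is the stochastic realization
problem \cite{vS}. When the whole state is required to be Gaussian, the answer
goes back to Doob \cite{Doob} and was developed fully by Lindquist and Picci
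\cite{LP}. A finite dimensional state then exists only for rational $f$, and its
least dimension is half the degree of $f$. The results above show that both
statements fail once the drift may be nonlinear, even though $Y$ stays Gaussian.
For nonlinear systems, Veeravalli and Raginsky \cite{VR}, following Hijab,
realize a given functional of a given input process, whereas we prescribe only
the law of the output. Gy\"ongy's theorem \cite{Gy} removes all hidden variables
but preserves only the one dimensional marginals. We know of no earlier result
which preserves the whole law with a bounded number of hidden variables.

Since every hidden variable in (\ref{ito}) is driven by its own Brownian motion,
the past cannot be stored in the digits of a real number. We store it in the
geometry of the plane, sending the rarer information further from the origin.
The proof borrows the splitting of Athreya and Ney \cite{AN} and Nummelin
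\cite{Nu}, and the expansion in Poisson intervals which Mukherjee and Varadhan
\cite{MV} used for the polaron. Reaching an exact smooth model by successive
approximations is in the spirit of Anosov and Katok \cite{AK}.

\section{The case $k=0$}

Here $Z=Y$ and the state space of $Z$ is $E=\reals$. We keep the letters $Z$,
$E$ and $P$ so that the proofs can be reread for general $k$. Let $\PP^0$ be the
law of $Z$ for a member of $\CC_k$ whose polynomial $P$ has leading coefficient
$1/b$. Let $L_0$ be its generator, $\beta_0$ the drift of $Y^{(k)}$, and $\pi_0$
its stationary density. We use three facts, all classical for the
Ornstein--Uhlenbeck process.

\begin{itemize}
\item[(P1)] Under $\PP^0$, $Z$ is Markov with positive Gaussian transition
densities, and $Z_t$ is a linear functional of the white noise $P(D)Y$ before
time $t$.
\item[(P2)] $L_0+\frac12\Delta_u+\gamma(u)\cdot\nabla_u-V(u,z)$ is hypoelliptic
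for smooth $\gamma$ and $V$.
\item[(P3)] $\PP^0(\sup_{[0,T]}|Z|\le1/2)\ge e^{-CT}$ for $T\ge1$.
\end{itemize}

\subsection{Renewal Points}

A \emph{path} is a bounded measurable $z:[0,T]\to E$, and $T$ denotes its
length. The piece of $z$ on $[s,t]$, shifted to begin at time $0$, is $z_{s,t}$.
We use the distance
\[
d(z,z')=|T-T'|+\int_0^{T\wedge T'}\min(|z_t-z'_t|,1)\,dt .
\]
A \emph{weight} is a Borel function from paths to $[0,\infty]$, and
\[
(A*B)(z)=\int_0^TA(z_{0,s})B(z_{s,T})\,ds .
\]

Say that a stationary process $Z$ \emph{renews} if the following holds for some
$\PP^0$. There is a point process $\Pi$, jointly stationary with $Z$, almost
surely nonempty and of intensity at most $1$. For each $j\ge1$, the mean measure
of the strings $t_0<\cdots<t_j$ of consecutive points of $\Pi$, together with
the path of $Z$ on $[t_0,t_j]$, is
\begin{equation}\label{renew}
\hat h(z_{t_0})\,h(z_{t_j})\,e^{-\int_{t_0}^{t_j}v(z_t)dt}
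\prod_{i=1}^jF(z_{t_{i-1},t_i})\ \PP^0(dz)\,dt_0\cdots dt_j .
\end{equation}
Here $h,\hat h\ge0$ are Borel, $v\ge0$ is smooth, and $F$ is a lower
semicontinuous weight such that, for some $c>0$,
\begin{equation}\label{super}
F(z)\ge e^{-cT},\qquad F(z)\ge F(z_{0,s})F(z_{s,T}),\quad 0<s<T .
\end{equation}

\begin{proposition}
If $Z$ renews, then $Y\in\DD_{k,2}$.
\end{proposition}

The proof occupies this subsection and the next two. Let $\Pi_0=\Pi$, and obtain
$\Pi_{n+1}$ by keeping each point of $\Pi_n$ independently with probability
$1/2$. Then (\ref{renew}) holds for $\Pi_n$, with $2^{-n}\hat h$ in place of
$\hat h$ and $R_n$ in place of $F$, where
\[
R_0=F,\qquad R_{n+1}=\sum_{j\ge1}2^{-j}R_n^{*j}.
\]
The weights $F_n=2^nR_n$ satisfy
$F_{n+1}=\sum_{j\ge1}2^{-(n+1)(j-1)}F_n^{*j}$. By induction they are lower
semicontinuous (Fatou's lemma) and satisfy (\ref{super}) with the same $c$ (join
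the two factors adjacent to $s$). The paths of $Z$ on the gaps of $\Pi_n$ occur
with intensity $R_n\,d\mu_n$, of total mass at most $2^{-n}$, where
\[
d\mu_n=2^{-n}\hat h(z_0)h(z_T)e^{-\int_0^Tv(z_t)dt}\,\PP^0(dz)\,dT .
\]
We shall approximate $R_n$ from below by Feynman--Kac weights of planar
diffusions. The approximation is kept strictly below $R_n$, so that whatever is
missed at one stage is positive and can be supplied at the next.

\subsection{Machines}

A \emph{machine} $M$ is a Markov process $U$ with finite lifetime, together with
a potential $V(u,z)$. It is built from two kinds of parts. A \emph{stop} is a
single state, left after an exponential time. A \emph{room} is a closed
rectangle in $\reals^2$, with sides parallel to the axes, in which
$dU=\gamma(U)dt+dW$. The particle enters a room at the middle of the left side,
is normally reflected on that side, is killed at the top and bottom, and leaves
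through the right side. On each part, $\gamma$ and $V$ are restrictions of
smooth functions which are bounded together with each derivative.

Parts and machines are combined in series, or by choosing one of several at
random. The \emph{loop} $M^\circ$ runs $M$ and, each time the particle leaves
$M$, starts again with probability $1/2$. Our machines are always left from a
stop. Let $q(u)$ be the rate of leaving the machine from $u$, with $q=0$ in rooms
and after the lifetime. Put
\[
A_M(z)=\EE\Big[e^{-\int_0^TV(U_t,z_t)dt}q(U_T)\Big],\quad
S_M(z)=\sup_u\EE_u\Big[e^{-\int_0^TV(U_t,z_t)dt};\ \text{alive at }T\Big],
\]
where in $A_M$ the particle starts at the entrance. The Markov property gives
$S_M(z)\le S_M(z_{0,s})S_M(z_{s,T})$. Since $V$ is bounded and Lipschitz, and
$q(U_t)$ is continuous in probability, $A_M$ is uniformly continuous on paths of
bounded length. Call $M$ \emph{$n$-admissible} if, for some $\delta,C>0$ and
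all paths,
\begin{equation}\label{adm}
A_M\le(1-\delta)R_n,\qquad S_M\le Ce^{-\delta T}R_n .
\end{equation}

Such a machine can be used to \emph{fill} the gaps of $\Pi_n$. Given
$(Z,\Pi_n)$, fill each gap independently with probability $A_M/R_n$. On a filled
gap, draw a run of $U$ from its law tilted by $e^{-\int V}q(U_T)/A_M$. On the
other gaps leave $U$ in a cemetery state. This gives a stationary process
$(Z,U)$ and does not change $Z$. For a set $O$ of states, let $J(M,O)$ be the
probability that $[0,1]$ lies in one filled gap and that $U\in O$ throughout
$[0,1]$. Then
\begin{equation}\label{J}
J(M,O)=\int\EE\Big[e^{-\int_0^TV}q(U_T)\,\ell_O\Big]d\mu_n ,
\end{equation}
where $\ell_O$ is the measure of the set of $s\in[0,T-1]$ for which $U\in O$ on
$[s,s+1]$. We write $J(M)$ when $O$ is the set of all states.

\begin{lemma}\label{bump}
Let $\Phi\ge\eps e^{-cT}$, $\eps>0$, be a lower semicontinuous weight with
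$\int\Phi\,d\mu_n<\infty$. There are machines $B$, made of stops only, for which
$A_B\le\Phi$, $S_B\le C_Be^{-(c+1)T}$, and $\int(\Phi-A_B)\,d\mu_n$ is
arbitrarily small.
\end{lemma}

\begin{proof}
A lower semicontinuous weight is an increasing limit of bounded Lipschitz
weights, each vanishing on long paths. So fix a bounded Lipschitz weight
$\varphi\le(1-\eps')\Phi$, vanishing for $T\ge L$, with $\eps'>0$ and
$\int(\Phi-\varphi)\,d\mu_n$ small. By Fatou's lemma it is enough to obtain
$A_B\le\varphi+o(1)e^{-cT}$ uniformly, and $A_B\to\varphi$ at each continuous
path.

Take a finite set $\mathcal A\subset E$ and smooth $\chi_a\ge0$,
$a\in\mathcal A$, with $\chi_a(x)=0$ for $|x-a|\ge\eta$ and
$\sum_a\chi_a(x)\le1$, with equality for $|x|\le1/\eta$. Let $0\le\omega\le1$ be
smooth, with $\omega(x)=0$ for $|x|\le2\eta$ and $\omega(x)=1$ for
$|x|\ge3\eta$. For a word $w=(a_0,\ldots,a_{j-1})$ with $j\Delta\le L$, let
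$z^w$ be the path equal to $a_i$ on $[i\Delta,(i+1)\Delta)$, and put
\[
\Theta_w(z)=\prod_{i<j}\exp\Big(\frac1{\Delta'}\int_{i\Delta}^{i\Delta+\Delta'}
\log(\chi_{a_i}(z_t)+\theta)\,dt
-\frac1\theta\int_{i\Delta}^{(i+1)\Delta}\omega(z_t-a_i)\,dt\Big).
\]
Jensen's inequality gives $\sum_{|w|=j}\Theta_w\le(1+|\mathcal A|\theta)^j$. If
$d(z_{0,j\Delta},z^w)>(3L+1)\eta$, then
$\Theta_w\le(1+\theta)^je^{-\eta/\theta}$. If $z$ is continuous, and $\eta$ and
then $\Delta$ are small enough, $\sum_{|w|=j}\Theta_w(z)\to1$ as $\theta\to0$
and then $\Delta'\to0$. With $\kappa(s)=\alpha^2s_+e^{-\alpha s}$, it follows
that
\[
A(z)=\sum_w\Delta\,\varphi(z^w)\,\Theta_w(z)\,\kappa(T-|w|\Delta)
\]
has the two required properties when $\theta,\Delta',\Delta,\eta,1/\alpha$ tend
to $0$ in this order.

Now $A$ is the weight of the following device. Choose at random a word with
$\varphi(z^w)>0$, pass through $2|w|$ delays of fixed lengths, each with its own
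potential, and then pass through two stops of rate $\alpha$ and potential $0$.
Constant factors are absorbed in the first potential. Replace each delay by $N$
equal stops in series with the same total mean, and call the result $B$. As
$N\to\infty$ the durations converge, with every exponential moment bounded. For
$\alpha>c+1$ the function $e^{cs}\kappa(s)$ is bounded and Lipschitz, so
$e^{cT}|A_B-A|\to0$ uniformly. The bound on $S_B$ holds for large $N$, because
the potentials are fixed and all the other rates tend to infinity.
\end{proof}

\begin{lemma}\label{loop}
If $M$ is $n$-admissible, then $M^\circ$ is $(n+1)$-admissible. For fixed $n$,
as $\int(R_n-A_M)\,d\mu_n\to0$,
\[
J(M^\circ,O)\ge J(M,O)-o(1),\qquad J(M^\circ)\ge1-2^{-n-1}-o(1).
\]
\end{lemma}

\begin{proof}
Since $A_M\le\|q\|_\infty S_M$, we may decrease $\delta$ in (\ref{adm}) so that
$A_M\le(1-\delta)e^{-\delta T}R_n$. Hence
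$A_{M^\circ}=\sum_j2^{-j}A_M^{*j}\le(1-\delta)R_{n+1}$. Split a run of $M^\circ$
into its passages through $M$. Bound the first and last by a constant times
$S_M$, and the others by $A_M$. This gives
$S_{M^\circ}\le C'e^{-\delta T}R_{n+1}$.

Fill $\Pi_n$ with $M$, thin it to $\Pi_{n+1}$, and empty every gap of
$\Pi_{n+1}$ which contains an unfilled gap of $\Pi_n$. By (\ref{renew}), the
remaining gaps have the mean measure of those filled by $M^\circ$. The gap
containing $0$ is emptied with probability at most
\[
\Pr(\text{this gap is not inside }[-L,L])+2L\int(R_n-A_M)\,d\mu_n
\]
for every $L$. Finally, $\Pi_{n+1}$ meets $[0,1]$ with probability at most
$2^{-n-1}$.
\end{proof}

\begin{lemma}\label{smooth}
Let $M$ be $n$-admissible, with at most one room $K$ and at most one loop. Fix
$\eps>0$, a compact subset of $\inter K$, and finitely many open sets
$O\subset\inter K$. There is an $n$-admissible machine $M'$ consisting of one
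room $K'$ followed by one stop, such that $K'$ is an arbitrarily large square
centered at $0$, the data $\gamma,V$ are unchanged on the given compact set, and
\[
J(M',O)>J(M,O)-\eps,\qquad J(M',\inter K')>J(M)-\eps .
\]
\end{lemma}

\begin{proof}
We make four changes, calling the machine $M$ again after each.

\emph{First change.} Append a stop of rate $\alpha$ and potential $0$. This
replaces $A_M$ by $A_M*\alpha e^{-\alpha T}$. By (\ref{super}),
$R_n(z_{0,T-s})\le e^{cs}R_n(z)$. So the new $A$ and $S$ are at most
$C'e^{-\delta T}R_n$, uniformly in $\alpha\ge2(c+\delta)$. On paths of bounded
length the new $A$ is at most $A_M+o(1)$ as $\alpha\to\infty$. Thus the new
machine is admissible for large $\alpha$. By (\ref{J}) and Fatou's lemma, the
numbers $J$ lose only $o(1)$. Fix $\alpha$. This last stop is not changed again,
and from now on it is left out of the set of states defining $J(M)$.

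\emph{A criterion.} Consider machines $M_N$ with this last stop and uniformly
bounded potentials. Say that $M_N$ \emph{follows} $M$ if their runs can be
coupled so that the following limits hold in probability. The lifetimes converge,
and so do the times of arrival at the last stop. Over the common lifetime,
\[
\int\sup_z|V_N(U^N_t,z)-V(U_t,z)|\,dt\to0 .
\]
Lastly, $U^N\to U$ locally uniformly on the set of times when $U$ is in the
interior of a room. For $M$, the lifetime and the arrival time have no atoms at
finite times. So $A_{M_N}\to A_M$ uniformly on paths of bounded length, and by
Fatou's lemma the numbers $J$ lose only $o(1)$. Suppose also that, uniformly on
the paths of each fixed length,
\begin{equation}\label{crit}
S_{M_N}\le C'e^{-\delta T}R_n+o(1),
\end{equation}
with $C'$ independent of $T$. Then $M_N$ is admissible for large $N$. Indeed,
choose $T_0$ with $C'e^{-\delta T_0}<1/2$. For large $N$ we have
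$S_{M_N}\le F_n/2$ on paths of length $T_0$. As $S_{M_N}$ is submultiplicative
and $F_n$ satisfies (\ref{super}), $S_{M_N}\le C''2^{-T/T_0}R_n$ on all paths,
with $C''$ independent of $N$. Hence $A_{M_N}\le\alpha S_{M_N}\le R_n/2$ beyond
a fixed length, and below that length uniform convergence applies.

\emph{Second change.} Replace each stop other than the last, of rate $a$ say, by
a room $[0,l]\times[-N,N]$ with drift $(-N,0)$ and the same potential, where
$e^{2Nl}=2N^2/a$. From abscissa $x$, the time to reach $l$ has Laplace transform
$w(x)/w(l)$, where $\frac12w''-Nw'=sw$, $w(0)=1$, $w'(0)=0$. Solving this
equation,
\[
w(x)=1+(s/a)\,e^{-2N(l-x)}+o(1)
\]
uniformly on $[0,l]$. So from the left side the time is asymptotically
exponential of rate $a$. From arbitrary points, every limit law is a mixture of
this law and a mass at $0$. Replace each random choice, including that of the
loop, by a room $[0,1/N]\times[-1,1]$ with no drift or potential. Divide its
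right side into intervals which have the required exit probabilities, up to
$o(1)$. These machines follow $M$. From an arbitrary starting point, any limit of
their runs is a run of $M$ from a random point, possibly killed early. Thus
$S_{M_N}\le S_M+o(1)$, and the criterion applies.

\emph{Third change.} Each transfer now leads from an interval on the right side
of a room to the middle of a left side, or to the last stop. Shrink these
intervals slightly to disjoint closed \emph{doors}, away from the corners, and
kill the particle on the rest of the right side. Let each door which leads to a
room be mapped diffeomorphically onto a short landing interval near the middle of
that room's left side. Let the entrance of the machine also lie inside such an
interval, and take all the landing intervals disjoint. The run in a room depends
continuously on its starting point. So, as the shrinking and the landing
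intervals become small, these machines follow $M$ and $S_{M_N}\le S_M+o(1)$,
uniformly over the choice of the maps. The criterion applies again.

\emph{Fourth change.} The diagram of $M$ is planar. Draw parts in series from
left to right, draw alternatives one above another, and draw the return of the
loop over the top. Place the rooms disjointly in this way, with $K$ in its own
position, inside a large square $K'$. Join each door to its landing interval by a
closed smooth strip, called a corridor. Further corridors lead from the middle of
the left side of $K'$ to the entrance, and from the doors of the last stop to the
right side of $K'$. The corridors are disjoint and are horizontal near their
ends. Their longitudinal lines define the maps of the third change. Attach a thin
closed rectangle, called a porch, along the outside of the left side of each room.

Choose a smooth vector field $g$ on $K'$ as a sum of the following terms. For
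each corridor, take a forward longitudinal field which is nonzero exactly in the
interior of the corridor relative to $K'$. For each porch, take a horizontal
field which points to the right and is nonzero exactly in the interior of the
porch. Let $\rho\ge0$ be smooth and vanish exactly on the rooms, corridors and
porches. Extend $\gamma$ and $V$ from the rooms to $K'$. Let $\mathcal G$ be the
set of points in rooms at distance at least $\eta$ from their sides. Let
$0\le\chi\le1$ be smooth, equal to $1$ off $\mathcal G$, and equal to $0$ at the
points of rooms at distance at least $2\eta$ from their sides. Put
$\Lambda=\|V\|_\infty+c+\delta$.

Adding $\Lambda\chi$ to the potential in the rooms of $M$ preserves (\ref{adm}).
For small $\eta$ it changes the numbers $J$ little and changes nothing on the
given compact set. Fix such an $\eta$ and make this addition. Let $M_N$ be the
room $K'$ with
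\[
\text{drift}\quad\gamma+Ng,\qquad\text{potential}\quad V+\Lambda\chi+N\rho,
\]
followed by the last stop. In applying the criterion we regard $N\rho$ as a
killing rate.

We check that $M_N$ follows $M$, both from the entrance and from any convergent
sequence of points of $\mathcal G$. Inside the rooms the two motions agree, and
the particle of $M$ almost surely misses the corners and the ends of doors. There
remain three kinds of boundary point.

Near a left side, the extra drift is horizontal, points to the right, and acts
only outside the room. With probability tending to $1$ it keeps the particle
within any fixed distance of the room. By Skorokhod's reflection lemma, its
integral converges to the reflection term.

Near a point where $M$ kills, $g=0$, and $\rho>0$ outside the room. The particle
at once spends positive time outside, and so dies in time $o(1)$.

At a door, use coordinates along and across the corridor. The drift of the
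transverse coordinate is bounded uniformly in $N$. That of the longitudinal
coordinate is bounded below, and tends to $+\infty$ locally uniformly inside the
corridor. The noise at once takes the particle inside. It therefore comes within
$o(1)$ of the far end in time $o(1)$, and its transverse coordinate changes by
$o(1)$. The same holds in the entrance corridor, after which the particle stays
in $\inter K'$ until it dies or leaves on the right, with probability tending to
$1$.

This proves the claim. In particular, the expectation defining $S_{M_N}$ is at
most $S_M+o(1)$, uniformly over paths of bounded length and over starting points
in $\mathcal G$ or at the last stop. From any other point, the potential is at
least $c+\delta$ until the time $s$ at which one of these is reached. Since
\[
e^{-(c+\delta)s}e^{-\delta(T-s)}R_n(z_{s,T})\le e^{-\delta T}R_n(z),\qquad
e^{-(c+\delta)T}\le2^ne^{-\delta T}R_n(z),
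\]
the strong Markov property gives (\ref{crit}). Take $M'=M_N$ with $N$ large.
\end{proof}

\subsection{The It\^o Equation}

We construct $n$-admissible machines $M_n$, each a square room $K_n$ followed by
a stop. They satisfy $K_n\uparrow\reals^2$ and $K_{n-1}\subset\inter K_n$, the
data of $M_{n+1}$ and $M_n$ agree on $K_{n-1}$, and
\begin{equation}\label{tight}
J(M_n,\inter K_j)>1-2^{1-j},\qquad j\le n .
\end{equation}
For $M_0$, apply Lemma \ref{smooth} to one stop of rate $1/2$ and potential
$c+1$. Given $M_n$, choose $p<1$ so that (\ref{tight}) survives multiplication of
its left side by $p$. For small $\delta'\in(0,1-p)$, apply Lemma \ref{bump} to
\[
\Phi=\frac{(1-\delta')R_n-pA_{M_n}}{1-p}.
\]
Let $M$ choose $M_n$ with probability $p$ and $B$ otherwise. Then $M$ is
$n$-admissible, and $\int(R_n-A_M)\,d\mu_n$ is as small as we wish. Lemmas
\ref{loop} and \ref{smooth} turn $M^\circ$ into the required $M_{n+1}$.

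The data stabilize on compact sets. Call their limits $\gamma(u)$ and $V(u,z)$,
and put
\[
\mathcal L=L_0+\tfrac12\Delta_u+\gamma\cdot\nabla_u-v-V,\qquad
O_n=E\times\inter K_{n-1},\quad n\ge2 .
\]
Let $Q_n$ be the law of $X=(Z,U)$ when $\Pi_n$ is filled with $M_n$. Under
$\EE_x$, let $Z$ move as under $\PP^0$ and $U$ as in $M_n$, independently, from
$x=(z,u)$. With $V_n$ the potential of $M_n$, put
\[
e_t=\exp\Big(-\int_0^t(v+V_n)\Big),\qquad
H_n(x)=\int_0^\infty\EE_x[e_T\,q(U_T)h(Z_T)]\,dT .
\]
Cut the gap containing $[0,t]$ at the times $0$ and $t$. By (\ref{renew}) and the
Markov property there is a measure $\nu_n$, independent of $t$, such that
\begin{equation}\label{doob}
\EE_{Q_n}[\Phi]=\int\nu_n(dx)\,\EE_x[\Phi\,e_t\,H_n(X_t)]
\end{equation}
for every functional $\Phi\ge0$ of $X$ on $[0,t]$ which vanishes unless $X$ stays
in $O_n$.

By (P1) and independence, the kernel
$\EE_x[e_1;\,X_1\in dx',\text{ no exit from }O_n]$ has a density $p_n(x,x')$
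which is bounded away from $0$ on compact subsets of $O_n\times O_n$. Take $\Phi$
to be the indicator of staying in $O_n$ up to time $1$. The left side of
(\ref{doob}) then lies in $(0,1]$, so $H_n$ is locally integrable in $O_n$ and is
not almost everywhere $0$ there. If $\sigma$ is the exit time of a small ball in
$O_n$, then $H_n(x)=\EE_x[e_\sigma H_n(X_\sigma)]$. Truncating $H_n$ on the right
gives bounded distribution solutions of $\mathcal LH=0$ in the ball, and these
increase to $H_n$. So $\mathcal LH_n=0$ in $O_n$. By (P2), $H_n$ is smooth there
after a change on a null set, which does not affect (\ref{doob}).

It\^o's formula and Fatou's lemma give
\[
H_n(x)\ge\int p_j(x,x')H_n(x')\,dx',\qquad x\in O_j,\quad j\le n .
\]
Hence $H_n>0$, and the functions $H_n/H_n(0)$ are bounded in
$L^1_{\rm loc}$. By (P2) and the open mapping theorem, the $L^1_{\rm loc}$ and
$C^\infty_{\rm loc}$ topologies agree on the solutions of $\mathcal LH=0$. So a
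subsequence converges in $C^\infty_{\rm loc}$ to a solution $H$ on
$E\times\reals^2$ with $H(0)=1$. The same inequality shows that $H>0$.

By (\ref{doob}) and Girsanov's theorem, under $Q_n$ the process $X$, until it
leaves $O_n$, solves (\ref{ito}) with drifts
\[
\beta_0+b^2\,\frac{\partial\log H_n}{\partial y^{(k)}},\qquad
\gamma+\nabla_u\log H_n .
\]
Along the subsequence these converge locally uniformly to the same expressions
in $H$. The law of $Z$ does not depend on $n$. So by (\ref{tight}) and
stationarity, for each $t$ the path of $X$ on $[0,t]$ lies in a fixed compact set
with probability arbitrarily near $1$, uniformly in large $n$. Pass to a further
subsequence along which the laws of $X_0$ converge. Cutting off the drifts
outside large compact sets, we see that $Q_n$ converges to a solution of the
limiting equation, and that this solution does not explode. It is stationary, and
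its component $Z$ has the given law. This proves the Proposition. \qed

\subsection{Proof of Theorem 1}

The inclusion $\DD_{k,2}\subset\DD_{k,m}$ follows by adjoining independent
Ornstein--Uhlenbeck coordinates. For the other, let $X$ be a stationary solution
of (\ref{ito}), and take any $\PP^0$ with the same $b$. We show that $Z$ renews.

Choose a smooth $\Gamma(z,u)$ with
$b^2\partial\Gamma/\partial y^{(k)}=\beta-\beta_0$. Compare $X$ with the process
in which $Z$ moves as under $\PP^0$ and $U$ is an independent Brownian motion.
Neither explodes, so by the formulas of Girsanov and It\^o their laws on $[0,T]$,
given $X_0$, are equivalent, with density
\[
\exp\Big(\Gamma(X_T)-\Gamma(X_0)+\int_0^T\tilde\gamma(X)\cdot dU
-\int_0^T\tilde V(X)\,dt\Big).
\]
Here $\tilde\gamma=\gamma-\nabla_u\Gamma$ and $\tilde V$ are smooth. In
particular $X_0$ has a positive density $\pi$. Put
$m_\rho(z)=\sup_{|u|\le\rho}(|\tilde\gamma|^3+|\tilde V|)(z,u)$. Choose a smooth
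$v_0\ge0$ such that $1+m_\rho(z)=o(v_0(z))$ as $|z|\to\infty$, for every $\rho$.
For a path $z$ let
\[
s_z(u,u')=g_T(u,u')\,e^{\int_0^Tv_0(z_t)dt}\,\EE e^{I},\quad
I=\int_0^T\tilde\gamma(z_t,U_t)\cdot dU_t-\int_0^T\tilde V(z_t,U_t)\,dt,
\]
where $g_T$ is the heat kernel and $U$ is a Brownian bridge from $u$ to $u'$.
The joint density of $(Z_{0,T},U_0,U_T)$ with respect to $\PP^0(dz)\,du\,du'$ is
\begin{equation}\label{lik}
\frac{\pi(z_0,u)}{\pi_0(z_0)}\,e^{-\Gamma(z_0,u)}\,e^{-\int_0^Tv_0}\,
s_z(u,u')\,e^{\Gamma(z_T,u')} .
\end{equation}
If $U$ is also recorded at intermediate times, $s_z$ is replaced by the product
of the kernels of the pieces.

Let $1\le T\le2$, and let $u,u'$ lie in the unit ball $B$. The bridge stays in
the ball of radius $2$ with probability bounded below, and its drift $D_t$
satisfies $\EE\int_0^T|D_t|^{3/2}dt\le C$. Using
$|\tilde\gamma||D|\le|\tilde\gamma|^3+|D|^{3/2}$, we get
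\[
\EE\big[\,|I|\ \big|\ \sup|U|\le2\,\big]\le C+C\int m_2(z_t)\,dt
\le C'+\int v_0(z_t)\,dt .
\]
So by Jensen's inequality $s_z(u,u')$ is bounded below, uniformly in $z$. The
Chapman--Kolmogorov equation then gives, for some $c_1>0$,
\begin{equation}\label{minor}
s_z(u,u')\ge e^{-c_1T},\qquad T\ge1,\quad u,u'\in B .
\end{equation}
Put $c_2=c_1+1$, $a=e^{-2c_2}1_{[1,2]}$, and $w=a*e^{-c_2T}*a$, a function of $T$
alone. By (\ref{minor}),
\[
\tilde s_z(u,u')=e^{-T}s_z(u,u')-w(T)1_B(u)1_B(u')\ge0 .
\]

Divide the line by a unit Poisson process independent of $X$. Declare each
interval \emph{special}, independently, with probability
$w(T)1_B(u)1_B(u')/(e^{-T}s_z(u,u'))$, where $z$ is the path of $Z$ on it and
$u,u'$ are the values of $U$ at its ends. Cut each special interval into three
parts, whose lengths have density proportional to $a(T_1)e^{-c_2T_2}a(T_3)$. Let
$\Pi$ consist of the points of a second unit Poisson process which fall in middle
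parts. It has positive intensity. The construction is ergodic, since $X$ has
positive transition densities, so $\Pi$ is almost surely nonempty.

By (\ref{lik}), the mean measure of a finite pattern of intervals is a product.
Apart from $e^{-\int v_0}$ and the two end factors, an ordinary interval
contributes $\tilde s_z(u,u')$ and a special one contributes
\[
1_B(u)\,a(T_1)\,e^{-c_2T_2}\,a(T_3)\,1_B(u') .
\]
After integration over the values of $U$, this product splits at every time in a
middle part. Let $\tilde F(z)$ be the total weight of the patterns on $[0,T]$
which begin and end within middle parts, each multiplied by $e^{-\ell}$, where
$\ell$ is the time spent in middle parts. Then (\ref{renew}) holds with
\[
F=e^{\int v_0}\tilde F,\qquad v=2v_0 .
\]
The functions $\hat h$ and $h$ come from integrating out the portions of the
special intervals before $t_0$ and after $t_j$, using the Markov property of
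$\PP^0$. The pattern with no cuts gives $\tilde F\ge e^{-(c_2+1)T}$. The patterns
in which $s$ lies in a middle part give the second inequality in (\ref{super}).

It remains to check lower semicontinuity. Let $z^i\to z$. If
$\int v_0(z^i)\to\infty$, then $F(z^i)\to\infty$. If these integrals are bounded,
each $m_\rho(z^i_t)$ is uniformly integrable in $t$. Then
$\tilde\gamma(z^i_t,u)$ converges in $L^3(dt)$ and $\tilde V(z^i_t,u)$ in
$L^1(dt)$, with the supremum over $|u|\le\rho$ inside the norms. So on each fixed
subinterval $I$ converges in probability. By Fatou's lemma $s$, hence $\tilde s$,
and hence $F$, is lower semicontinuous along the sequence. \qed

\subsection{Sufficiency in Theorem 2}

Let $f$ be given by (\ref{spec}) with $\psi_n\ge0$. Let $\PP$ be the law of $Z$,
and let $\PP^0$ correspond to $P$. Since $\|\psi_n\|_\infty\le n\|\psi_n\|_1$,
the function $\psi$ is continuous and vanishes at infinity, so $\sup\psi<1$.

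Take a Schwartz function $\chi\ge0$ of type $1$ and integral $1$, so that
$\sum_{l\in\mathbb Z}\chi(\lambda-l)=1$. A nonnegative integrable function of
type $T$ is $|\hat a|^2$ for some $a\in L^2$ supported in $[0,T]$
\cite[Section 7.5]{Boas}. Apply this to each $\psi_n\chi(\cdot-l)$. These
functions decrease rapidly, so the factors $a$ are smooth. As $\psi$ is even, we
may separate real and imaginary parts. We obtain real smooth $a_j$, supported in
$[0,T_j]$ with $T_j\ge1$, such that
\[
\psi=\sum_j|\hat a_j|^2,\qquad\sum_jT_j\|a_j\|_2^2<\infty .
\]
Put
\[
\xi_j(s)=\int a_j(t-s)\,P(D)Y(t)\,dt=\int[P(-D)a_j](t-s)\,Y(t)\,dt .
\]
Given $Y$, place intervals $[s,s+T_j]$ on the line as a Poisson process of
intensity $\frac12\xi_j(s)^2ds$. Let $\Xi(s,t)$ be the total intensity of those
contained in $[s,t]$, and $\Xi^*(s,t)$ that of those meeting $[s,t]$. Since
$\EE\xi_j^2\le C\|a_j\|_2^2$, we have $\EE\,\Xi^*(s,t)<\infty$. We claim that, as
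measures for the path on $[s,t]$,
\begin{equation}\label{cut}
e^{-\Xi^*(s,t)}\,\PP=\hat h(Z_s)\,e^{-c_0(t-s)}\,\PP^0
\end{equation}
for some function $\hat h$ and constant $c_0$.

Put $C_\ell=\EE^0e^{\Xi(0,\ell)}$ and $\PP_L=C_{2L}^{-1}e^{\Xi(-L,L)}\PP^0$. In
terms of the white noise $w=P(D)Y$, we have
$\Xi(-L,L)=\frac12\langle w,\Psi_Lw\rangle$. The operators $\Psi_L\ge0$ are of
trace class and increase strongly to the Fourier multiplier $\Psi$ with symbol
$\psi$. So $\PP_L$ is Gaussian, and under it $w$ has covariance
$(1-\Psi_L)^{-1}\uparrow(1-\Psi)^{-1}$. Let $\Xi^*_L$ be the part of $\Xi^*(s,t)$
coming from intervals inside $[-L,L]$. Then
$\Xi(-L,L)-\Xi^*_L=\Xi(-L,s)+\Xi(t,L)$, and (P1) gives, for the path on $[s,t]$,
\[
e^{-\Xi_L^*}\,\PP_L=\frac{C_{L+s}C_{L-t}}{C_{2L}}\,
\frac{\pi_{L+s}}{\pi_0}(Z_s)\,\PP^0 .
\]
Here $\pi_\ell$ is the Gaussian density of $Z_0$ when $\PP^0$ is tilted by
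$e^{\Xi(-\ell,0)}$. Its covariance increases with $\ell$ and is bounded, so
$\pi_\ell$ converges in $L^1$.

Write $Y=Y_L+Y'_L$ with independent Gaussian terms, where $Y_L$ has law $\PP_L$.
By dominated convergence the value of $\Xi^*(s,t)$ at $Y'_L$ tends to $0$ in
mean. So the left side above converges to that of (\ref{cut}), in the sense of
finite dimensional distributions. The constant on the right is the total mass,
and it tends to $\EE e^{-\Xi^*(s,t)}>0$. This limit is a monotone function of
$t-s$ and is a product of a function of $s$ and a function of $t$. It is
therefore a constant times an exponential, which proves (\ref{cut}).

Let $\Pi$ consist of the points of an independent unit Poisson process which are
covered by no interval. It has positive intensity, and is almost surely nonempty
because $Y$ is ergodic. Put
\[
\tilde F(z)=\sum_{l\ge0}\frac1{l!}\sum_{j_1,\ldots,j_l}\int e^{-\ell}
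\prod_{i=1}^l\tfrac12\xi_{j_i}(s_i)^2\,ds_i ,
\]
where the intervals lie in $[0,T]$ and $\ell$ is the length they leave uncovered.
By (\ref{cut}), formula (\ref{renew}) holds with $h=1$, $v(z)=|z|^2$ and
$F=e^{\int v-c_0T}\tilde F$. The term $l=0$ gives the first inequality in
(\ref{super}), and the configurations which leave $s$ uncovered give the second.
If $z^i\to z$ and $\int v(z^i)\to\infty$, then $F(z^i)\to\infty$. If these
integrals are bounded, then $z^i\to z$ in $L^1$, each $\xi_j(s)$ converges, and
Fatou's lemma applies. So $F$ is lower semicontinuous and $Z$ renews. \qed

\subsection{Necessity in Theorem 2}

Let $Y\in\DD_k$ be Gaussian with mean zero, and let $\PP$ be the law of $Z$. For
the standard facts on Gaussian measures used below, see \cite{Bog}. By
(\ref{lik}) and (\ref{minor}), the transition density of $X$ at time $1$ is
bounded below between points of $\{|z|\le1,|u|\le1\}$. Hence $\pi$ is bounded
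below on that set. This has two consequences. First, for every $\PP^0$ with the
same $b$, the laws $\PP$ and $\PP^0$ on $[0,T]$ are equivalent, and
\begin{equation}\label{floor}
d\PP/d\PP^0\ge e^{-CT}\quad\text{a.e.\ on }\{\sup\nolimits_{[0,T]}|Z|\le1\},
\qquad T\ge1 .
\end{equation}
Second, for some probability measures $\mu,\nu$ and some finite $\theta\ge0$,
\begin{equation}\label{prod}
\text{Law}\big(Y|_{(-\infty,0]},\,Y|_{[1,\infty)}\big)\ge
e^{-\theta}\mu\times\nu .
\end{equation}

\emph{The canonical correlations are summable.} Take finitely many canonical
pairs $(x_i,y_i)$ for two finite dimensional spaces of linear functionals of the
two pieces in (\ref{prod}). Replace each variable by its sum with an independent
standard normal, divided by $\sqrt2$. This halves the correlations, to
$\rho_i\in[0,1/2]$ say, and preserves (\ref{prod}). The new $\mu,\nu$ have
continuous positive densities $g,g'\le e^\theta$ with respect to the standard
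Gaussian law. So for all $x,y$,
\[
\sum_i\Big[-\tfrac12\log(1-\rho_i^2)+\frac{\rho_i(x_i+y_i)^2}{4(1+\rho_i)}
-\frac{\rho_i(x_i-y_i)^2}{4(1-\rho_i)}\Big]\ge-\theta+\log g(x)+\log g'(y).
\]
Talagrand's inequality \cite{Tal} bounds the squared $L^2$ transport distance to
the standard Gaussian law by twice the relative entropy. Thus we can couple
$x\sim\mu$, $y\sim\nu$ and a standard Gaussian vector $\zeta$ so that
$x=\zeta+e$ and $y=-\zeta+e'$, with $\EE|e|^2,\EE|e'|^2\le2\theta$. Put
$w_i=\rho_i/(1-\rho_i)\le1$. We have $-\frac12\log(1-\rho_i^2)\le w_i/4$ and
$(x_i-y_i)^2\ge2\zeta_i^2-(e_i-e_i')^2$. Taking expectations gives
\[
\tfrac14\sum w_i+2\theta-\tfrac12\sum w_i+2\theta\ge-\theta ,
\]
so $\sum\rho_i\le20\theta$. Hence the product of the projections onto the linear
spans of the two pieces is of trace class. By (\ref{prod}) these spans meet only
in $0$. A singular part of the spectrum would lie in both, so $Y$ has a spectral
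density $f$.

\emph{A lower bound for $f$.} Let $\ell=\log d\PP/d\PP^0$ on $[0,T]$, and let
$\|\cdot\|$ and $\|\cdot\|_0$ be the two Cameron--Martin norms. For smooth
$\eta$ and almost every $y$,
\[
\ell(y+\eta)+\ell(y-\eta)-2\ell(y)=\|\eta\|_0^2-\|\eta\|^2 .
\]
By (P3) and $\int e^\ell d\PP^0=1$, we have $\ell\le CT$ on a subset of
$\{\sup|Z|\le1/2\}$ of positive measure. With (\ref{floor}) this gives
\begin{equation}\label{cm}
\|\eta\|^2\le\|\eta\|_0^2+C'T\qquad
\text{if }\sup|(\eta^{(0)},\ldots,\eta^{(k)})|\le1/2 .
\end{equation}
Take $\eta=a\cos\lambda t$ with $\lambda\ne0$. Then
$\|\eta\|_0^2=a^2|P(i\lambda)|^2T/2+O(1)$. For almost every $\lambda$, the
Fej\'er--Lebesgue theorem gives
$\operatorname{Var}\int_0^TY\cos\lambda t\,dt=(f(\lambda)+o(1))T/2$, and
\[
\|\eta\|^2\ \operatorname{Var}\int_0^TY\cos\lambda t\,dt\ \ge\
\Big(\int_0^T\eta\cos\lambda t\,dt\Big)^2 .
\]
Letting $T\to\infty$ in (\ref{cm}), we find
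\begin{equation}\label{lower}
1/f(\lambda)\le|P(i\lambda)|^2+2C'/a^2 .
\end{equation}
For $k=0$ we take $a=1/2$. The right side is then $|P_1(i\lambda)|^2$ for a
stable $P_1$ with the same leading coefficient. Renaming $P_1$ as $P$, and
changing $\PP^0$ to match, we have $f=(1+\phi)/|P(i\lambda)|^2$ with $\phi\ge0$.

\emph{The function $\phi$ is integrable.} By the Feldman--H\'ajek theorem there
is a complete sequence of linear functionals $x_i$ of the path on $[0,1]$ which
are independent standard normals under $\PP^0$, and independent with variances
$1+\kappa_i$ under $\PP$. Since $\phi\ge0$, we have $\kappa_i\ge0$. By
(\ref{floor}) and the Khatri--\v Sid\'ak inequality,
\[
\PP(|x_i|<\eps,\ i\le N)\ge e^{-C}\,\PP^0(\sup|Z|\le1)\,
\PP^0(|x_i|<\eps,\ i\le N).
\]
Letting $\eps\to0$ bounds $\prod_{i\le N}(1+\kappa_i)$ uniformly in $N$. Now let
$a_i\in C_c^\infty(0,1)$ be an orthonormal basis of $L^2(0,1)$. The variables
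$\int a_iP(D)Y$ are orthonormal under $\PP^0$, and $\sum|\hat a_i|^2=1$. Adding
their excess variances under $\PP$ gives
$\frac1{2\pi}\int\phi\le\sum\kappa_i<\infty$.

\emph{Smoothness.} Give test functions the norm
$\|a\|_*^2=\operatorname{Var}\int aP(D)Y$. It satisfies
$\|a\|_2^2\le\|a\|_*^2\le\|a\|_2^2+C\|a\|_1^2$, so restriction to a bounded
interval is a bounded operator. Split the inner product between functions on
$(-\infty,0)$ and functions on $(0,\infty)$ into the blocks
\[
(-\infty,0)\times(1,\infty),\qquad(-\infty,-1)\times(0,1),\qquad
(-1,0)\times(0,1).
\]
The first two are of trace class by the first step and stationarity. The third
is a corner of the operator on $L^2(-1,1)$ whose kernel is the inverse Fourier
transform of $\phi$ at $t-s$. This kernel is continuous and positive definite, so
the third block is of trace class too.

The functions with Fourier transforms
$(1-i\lambda)^n/(1+i\lambda)^{n+1}$, $n\in\mathbb Z$, lie in $L^1\cap L^2$. They
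are supported in $[0,\infty)$ for $n\ge0$ and in $(-\infty,0]$ for $n<0$. Their
integrals against $P(D)Y$ form a stationary sequence, whose spectral density is a
constant times $1+\phi$, carried to the circle by the Cayley transform. We have
just shown that the canonical correlations between its past and future are
summable.

We now use two theorems of Peller \cite[Chapters 6 and 8]{Pel}. The first says
that the spectral density of such a sequence is $|Q|^2e^\varphi$, where $Q$ is a
polynomial with its zeros on the circle, and $\varphi$ is a real function in the
Besov space $B^1_{1,1}$, a Banach algebra of continuous functions. Since
$\phi\ge0$, $Q$ is constant. So $\phi$ is bounded, and $\psi=1-1/(1+\phi)$ lies
in $B^1_{1,1}$ of the circle. The second says that a Hankel operator with real
bounded symbol, on the circle or on the line, is of trace class exactly when the
symbol lies in the corresponding homogeneous space $B^1_{1,1}$. The Cayley
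transform identifies the two kinds of Hankel operator. Hence the
Littlewood--Paley pieces of $\psi$ on the line satisfy
$\sum_{j\ge0}2^j\|\Delta_j\psi\|_1<\infty$. The remaining low frequency piece is
integrable, because $0\le\psi\le\phi$. This is (\ref{spec}). \qed

\subsection{Proof of the Corollary}

Write $\|g\|_{\rm loc}=\sup_x\int_x^{x+1}|g|$. Call a function \emph{good} if it
is a sum or integral of nonnegative functions $g$, of types $T$, such that the
corresponding sum or integral of $(1+T)\|g\|_{\rm loc}$ is finite. We use the
identity
\begin{equation}\label{fejer}
\frac{s^2}{s^2+\lambda^2}=\int_0^\infty\frac{1-\cos T\lambda}{\lambda^2}\,
s^3e^{-sT}\,dT .
\end{equation}
The Fej\'er kernel in it has type $T$, and is at most
$C(1+T^2)/(1+\lambda^2)$. Suppose that $C_1-G$ is good for some $C_1>0$. Then
(\ref{spec}) holds with
\[
|P(i\lambda)|^2=(1+\lambda^2)^k(\lambda^2/b^2+C_1),\qquad
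\psi=\frac{C_1-G}{\lambda^2/b^2+C_1}.
\]
To get the $\psi_n\ge0$, expand the reciprocal of the denominator by
(\ref{fejer}), multiply out, group the terms by type, and take even parts. So
$Y\in\DD_k$.

(a) The Littlewood--Paley decomposition gives $-G=\sum_{n\ge0}G_n$, with $G_n$
real of type $2^n$ and $\|G_n\|_{\rm loc}\le C2^{-n(1+\eps)}$. The function
\[
\kappa(\lambda)=\int_{|\lambda|}^\infty x^{-3}\sin^4(x/4)\,dx
\]
has type $1$, decreases in $|\lambda|$, and is comparable to
$(1+\lambda^2)^{-1}$. Put $\kappa_i(\lambda)=\kappa(2^i\lambda)$. Since $G_n$ is
reproduced by convolution with a dilated Schwartz function,
$|G_n|\le m_n*\kappa_n$ with $m_n=C2^n|G_n|$, the convolution here being on
$\reals$. In the identity
\[
G_n+m_n*\kappa_0=(G_n+m_n*\kappa_n)+\sum_{i<n}m_n*(\kappa_i-\kappa_{i+1}),
\]
each of the $n+1$ terms on the right is nonnegative, and its type times its local
norm is $O(2^{-n\eps})$. The function $\sum_nm_n*\kappa_0$ is bounded and has
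type $1$. So $C_1-G$ is good for large $C_1$. For rational $f$ as stated, $G$ is
a bounded rational function, so $G''$ is bounded and the hypothesis holds with
$\eps=1$.

(b) Here $f=\int2s(s^2+\lambda^2)^{-1}\mu(ds)$. If $Y\in\DD_0$, then by
(\ref{spec}) $f$ is bounded, $\lambda^2f\to b^2$, and
$f\ge1/(\lambda^2/b^2+C)$. The first two facts give $\int s^{-1}d\mu<\infty$ and
$b^2=2\int s\,d\mu$. The third bounds
\[
\lambda^2(b^2-\lambda^2f)=\int\frac{2s^3\lambda^2}{s^2+\lambda^2}\,\mu(ds),
\]
so $\int s^3d\mu<\infty$. Conversely, these conditions make
$G=1/f-\lambda^2/b^2$ bounded. The reciprocal of a Stieltjes function is a
complete Bernstein function \cite[Chapter 7]{SSV}. Applied in the variable
$\lambda^2$, this gives
\[
G=C_1-\int\frac{s^2}{s^2+\lambda^2}\,\nu(ds)
\]
with $\nu$ a finite positive measure. The Fej\'er kernel has local norm at most
$C\min(T,T^2)$, and $\int T^2s^3e^{-sT}dT=2$. So $C_1-G$ is good by
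(\ref{fejer}).

(c) For $p=1$, $f$ has zeros, which (\ref{spec}) forbids. For $p>1$, $f$ is a
continuous mixture of Fej\'er kernels, so it is positive. As
$\lambda\to\infty$,
\[
f(\lambda)=2p\lambda^{-2}+2\Gamma(p+1)\lambda^{-p-1}
\cos\big(\lambda-\pi(p+1)/2\big)+O(\lambda^{-4}).
\]
Thus $b^2=2p$. If $p<3$, then $G$ is unbounded above, contrary to (\ref{spec}).
If $p\ge3$, then $\lambda^4f-2p\lambda^2$ is bounded and has type $1$, so its
derivatives are bounded. Hence $G$ and $G''$ are bounded, and (a) applies. \qed

\section{General $k\ge1$}

Now $E=\reals^{k+1}$, and
\[
L_0=\sum_{i<k}y^{(i+1)}\frac{\partial}{\partial y^{(i)}}
+\beta_0(z)\frac{\partial}{\partial y^{(k)}}
+\frac{b^2}2\Big(\frac{\partial}{\partial y^{(k)}}\Big)^2 ,
\]
with $\beta_0$ linear. Section 2 used $k=0$ only for (P1)--(P3) and for the
choice of $a$ in (\ref{lower}). We check these four points.

The linear system $dY^{(i)}=Y^{(i+1)}dt$, $i<k$, with $Y^{(k)}$ driven by a
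control, is controllable. So the transition laws of $Z$ under $\PP^0$ are
nondegenerate Gaussian laws. As $P$ is stable, $Z_t$ is a Wiener integral of the
noise before $t$. This is (P1).

Repeated brackets of $\partial/\partial y^{(k)}$ with the drift give, in turn,
$\partial/\partial y^{(k-1)},\ldots,\partial/\partial y^{(0)}$, up to sign and
modulo the fields already found. Together with the derivatives in $u$ they span
the tangent space at every point. H\"ormander's theorem \cite{Hor} gives (P2).

By controllability, every point of a small closed ball about $0$ can be steered
to $0$ in unit time within $\{|z|<1/4\}$. By the support theorem and compactness,
$Z$ started in that ball stays in $\{|z|\le1/2\}$ up to time $1$, and is then back
in the ball, with probability bounded below. The Markov property gives (P3).

Finally, $\eta=a\cos\lambda t$ satisfies the condition in (\ref{cm}) if
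$a=\frac12(1+\lambda^2)^{-k/2}$. The right side of (\ref{lower}) is then
\[
|P(i\lambda)|^2+8C'(1+\lambda^2)^k .
\]
This is a positive even polynomial with the same leading term as
$|P(i\lambda)|^2$, so it is again $|P_1(i\lambda)|^2$ for a stable $P_1$ with
leading coefficient $1/b$. Theorems 1 and 2 and part (a) of the Corollary
therefore hold for every $k$. \qed\\

\noindent\textbf{Generalizations}

In proving Theorem 1, we needed $Y$ to be scalar only in order to solve
$b^2\partial\Gamma/\partial y^{(k)}=\beta-\beta_0$. So the theorem also holds for
vector $Y$, still with two hidden variables, whenever the given drift $\beta$ is
a gradient in the variable $y^{(k)}$. For other drifts the likelihood contains
L\'evy areas, and our argument does not apply.

We do not know whether one hidden variable is enough, since the construction uses
the plane to lay rooms side by side. Nor does the construction bound the drift at
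infinity. It would be interesting to know which growth conditions, if any, force
a Gaussian coordinate to have a rational spectrum.

\end{document}
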